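\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,algorithm,algorithmic,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}
\floatname{algorithm}{Template}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large The Price of a Changing Metric in Projection-Free Adaptive Gradient Methods}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The method of Combettes, Spiegel, and Pokutta replaces the projection in AdaGrad by $K$ Frank-Wolfe iterations, in a diagonal metric clipped to an interval of ratio $\kappa$. Its guarantee is of order $D^2/t$, where $D$ is the diameter of the constraint set. One may hope that a large $K$ improves this to the rate $R^2/t$ of projected gradient descent, where $R$ is the initial distance to a solution. We show that it does not, and that the right exponent is
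\[
c(\kappa)=\frac{2\sqrt\kappa}{\kappa+1}.
\]
We work with smooth convex objectives, exact gradients, and a constant learning rate and clipping interval. For every $\nu\in\left]c(\kappa),1\right[$ and horizon $T$, we build an instance of dimension $\mathcal O(\ln T)$ with $R=\mathcal O(1)$ on which the clipped AdaGrad metric gives error $\Omega(t^{-\nu})$ up to time $T$, for all $K$ at once. Conversely, with the prescribed learning rate and uncapped inner steps, every nondecreasing sequence of clipped metrics achieves $\mathcal O(\min\{R^2/t^{c(\kappa)},D^2/t\})$ once $K$ exceeds a power of $D/R$. Without clipping, AdaGrad with exact projections has no polynomial rate in terms of $R$, even if factors polynomial in the dimension are allowed.
\end{abstract}

\section{Introduction}

We study the problem
\begin{align}
\min_{x\in\Cc}f(x),\label{pb}
\end{align}
for a convex $L$-smooth function $f\colon\R^n\to\R$ and a compact convex set $\Cc$ of diameter $D$. The Frank-Wolfe algorithm (FW) \citep{fw56} accesses $\Cc$ through linear minimizations and has error $\mathcal O(LD^2/t)$. Projected gradient descent pays for projections and has error $\mathcal O(LR^2/t)$, where $R$ is the distance from the start point to a solution. The second guarantee is much stronger when the constraint is loose or the start point is good.

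\citet{csp20} proposed a method that lies between FW and a projected method. At each iteration it forms the quadratic subproblem of AdaGrad \citep{duchi11,mcmahan10} and runs $K$ iterations of FW on it. The diagonal metric of the subproblem is clipped to an interval $[\lambda^-,\lambda^+]$, as in \citet{luo19}. With $\kappa\coloneqq\lambda^+/\lambda^-$, their Theorem~3.1 bounds the expected error by
\begin{align}
\frac{2LD^2(K+1+\kappa)}{t+1}.\label{csp}
\end{align}
The term $K+1$ comes from gradient noise. They point out that the freedom in the metric makes the bound worse than that of plain stochastic FW. In~\eqref{csp} this cost is a constant factor, and no benefit of the inner iterations is visible.

As $K$ grows, the step approaches a projected step, so it is natural to expect that $D$ can be replaced by $R$ for large $K$. The obstacle is that the metric changes. Each exact step brings the iterate closer to the solution in the current metric, but the iterates can still drift away in every fixed metric. Analyses of variable metric methods usually avoid the issue by assuming a bounded domain or level set \citep{duchi11,lee19}, or by letting the constant depend on the total variation of the metric \citep{cv13,bonettini15}. We determine how fast the drift can be. In terms of $R$, the parameter $\kappa$ turns out to govern the \emph{exponent} of the rate.

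\paragraph{Contributions.} Let $\kappa>1$ and $c(\kappa)\coloneqq2\sqrt\kappa/(\kappa+1)$. Our results concern exact gradients, a constant learning rate, and a constant clipping interval.
\begin{enumerate}[label=(\roman*)]
\item For every $\nu\in\left]c(\kappa),1\right[$, we prove a lower bound of order $t^{-\nu}$ with $R$, $L$, and the gradients bounded (Theorem~\ref{th:lower}). The metric is the one that clipped AdaGrad computes by itself, with an offset below $\lambda^-$. For each horizon, a single polytope of logarithmic dimension works for every $K$, including exact projections.
\item For nondecreasing metrics, such as that of AdaGrad, we prove the upper bound $\mathcal O(LR^2/t^{c(\kappa)})$ at the learning rate $\lambda^-/L$ when the subproblems are solved accurately (Theorem~\ref{th:upper}). Hence the best guarantee that any choice of $K$ gives over such metrics is $L\min\{R^2/t^{c(\kappa)},D^2/t\}$, up to constants and an arbitrarily small loss in the exponent (Corollary~\ref{cor}).
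\item For AdaGrad with exact projections and no clipping, the lower bound holds for every $\nu\in\left]0,1\right[$ (Theorem~\ref{th:noclip}).
\end{enumerate}

\paragraph{Outline.} Section~\ref{sec:prelim} recalls the method and the known rates. Section~\ref{sec:main} explains the construction and states the results. Section~\ref{sec:final} lists what remains open. The proofs are in Appendix~\ref{apx}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and definitions}

The norm $\|\cdot\|$ is Euclidean, and $\|x\|_H^2\coloneqq\langle x,Hx\rangle$. A function is $L$-smooth if its gradient is $L$-Lipschitz on $\R^n$. We write $x^*$ for a solution of~\eqref{pb}, $R$ for an upper bound on $\|x_0-x^*\|$, and $\epsilon_t\coloneqq f(x_t)-f(x^*)$. The projection of a real number onto an interval $I$ is $\clip_I$. Metrics $(H_t)$ are \emph{nondecreasing} if $H_t\preceq H_{t+1}$ for all $t$. We use three standard results.

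\begin{fact}\label{fact}
\begin{enumerate}[label=(\roman*)]
\item \citep[Theorem~2.1.5]{nesterov04} If $f$ is convex and $L$-smooth, then for all $x,y$,
\[
\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\leq f(y)-f(x)-\langle\nabla f(x),y-x\rangle\leq\tfrac L2\|y-x\|^2.
\]
\item \citep{moreau65} If $\varphi\colon\R^n\to\R$ is convex and $G$-Lipschitz, then $f(x)\coloneqq\min_u\{\varphi(u)+\frac L2\|x-u\|^2\}$ is convex, $G$-Lipschitz, and $L$-smooth. If $g\in\partial\varphi(u)$ and $x=u+g/L$, then $\nabla f(x)=g$ and $f(x)\geq\varphi(u)$.
\item \citep[Theorem~1]{jaggi13} After $K\geq1$ iterations with exact line search on a convex $L$-smooth function, FW has error at most $2LD^2/(K+2)$.
\end{enumerate}
\end{fact}

\subsection{Frank-Wolfe with adaptive gradients}

Template~\ref{tpl} is the method of \citet[Section~3.2]{csp20} with exact gradients and with $\eta$ and $\lambda^\pm$ held constant. Its subproblem is to minimize over $\Cc$ the model
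\[
Q_t(x)\coloneqq f(x_t)+\langle\nabla f(x_t),x-x_t\rangle+\frac1{2\eta}\|x-x_t\|_{H_t}^2.
\]
We write $K=\infty$ for the projected method $x_{t+1}\leftarrow\argmin_\Cc Q_t$.

\begin{algorithm}[h]
\caption{Frank-Wolfe with adaptive gradients}\label{tpl}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\Cc$, $0<\lambda^-<\lambda^+$, $K\geq1$, learning rate $\eta>0$, caps $\gamma_t\in[0,1]$.
\FOR{$t=0,1,\ldots$}
\STATE Choose a diagonal matrix $H_t$ with entries in $[\lambda^-,\lambda^+]$ and set $y_0\leftarrow x_t$
\FOR{$k=0$ \textbf{to} $K-1$}
\STATE Pick $v\in\argmin_{v\in\Cc}\langle\nabla Q_t(y_k),v\rangle$
\STATE $y_{k+1}\leftarrow$ the minimizer of $Q_t$ on $\{y_k+\gamma(v-y_k)\mid0\leq\gamma\leq\gamma_t\}$
\ENDFOR
\STATE $x_{t+1}\leftarrow y_K$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The bound~\eqref{csp} uses $\eta=\lambda^-/L$ and $\gamma_t=2/(t+2)$, while the experiments of \citet{csp20} use $\gamma_t=1$. The clipped AdaGrad metric with offset $\delta$ is
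\begin{align}
[H_t]_{i,i}=\clip_{[\lambda^-,\lambda^+]}(\delta+S_{t,i}),\qquad S_{t,i}\coloneqq\Big(\sum_{s=0}^t[\nabla f(x_s)]_i^2\Big)^{1/2}.\label{ada}
\end{align}
We call $S_{t,i}$ the \emph{accumulators}. The metrics~\eqref{ada} are nondecreasing.

\subsection{Known rates}

Let $\eta=\lambda^-/L$ and $\gamma_t\geq\gamma\coloneqq2/(t+2)$. The first inner iteration gives $\epsilon_{t+1}\leq(1-\gamma)\epsilon_t+\gamma^2\kappa LD^2/2$. This is the noiseless case of the analysis of \citet{csp20}, and it yields, for every $K$ and $t\geq1$,
\begin{align}
\epsilon_t\leq\frac{2\kappa LD^2}{t+1}.\label{diam}
\end{align}
For $K=\infty$ and a fixed metric, the rate is $\mathcal O(\kappa LR^2/t)$ \citep{beck09}. For arbitrary bounded metrics, \citet{lee19} obtain $\mathcal O(1/t)$ with a constant that involves the radius of the initial level set. For nondecreasing metrics, the quasi-Fej\'er argument \citep{cv13,bonettini15} gives $\mathcal O(\kappa^nLR^2/t)$; see Remark~\ref{rem:dim}. \citet{liu23} prove explicit $\mathcal O(1/t)$ rates for AdaGrad in the absence of constraints.

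On the negative side, $KT$ linear minimizations cannot guarantee an error below order $LD^2/(KT)$ in dimension of order $KT$ \citep{jaggi13,lan13}. That bound vanishes as $K\to\infty$, and conditional gradient sliding \citep{lan16} shows that inner iterations can indeed reduce the number of gradients needed. The closest lower bound for AdaGrad that we know is due to \citet{bojovic26}. They observe that in composite problems the accumulators record gradient components that do not move the iterate, and they deduce rates arbitrarily close to $t^{-1/2}$ in dimension one. We use their observation. Their slowdown, however, comes from an unbounded metric and disappears under clipping. In our instances the metric stays bounded, and the exponent can be arbitrarily close to $0$.

\section{Rates in terms of the initial distance}
\label{sec:main}

\subsection{Our approach}

By the Kantorovich inequality, $c(\kappa)$ is the cosine of the largest angle between $x$ and $Hx$ for a metric $H$ of condition number $\kappa$. A descent step tilted by this angle can increase the distance to the solution. It can do so only while decreasing the objective, and we will see that $\|x_t-x^*\|^2$ can grow like $t^{1-c(\kappa)}$. Playing the growth of one quantity against the decay of another is an idea from the analysis of matching pursuit by \citet{devore96}, for which \citet{klusowski23} found sharp rates.

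The key inequality in our upper bound is tight only when each entry of the metric is at an end of the clipping interval. This suggests the hard instance. Every coordinate first moves \emph{away} from its optimal value, while its metric entry is $\lambda^-$. It then returns, while its entry is $\lambda^+$. The coordinates take turns, and each travels further than the previous one.

Three things must be arranged. First, the trajectory must come from a convex function. We find an explicit profile for which it does, and we smooth a maximum of affine functions, a common device in lower bounds \citep{guzman15}. Second, AdaGrad must produce the metric. Each coordinate pauses at its peak, and during the pause a gradient component orthogonal to $\Cc$ fills its accumulator. Third, the inner loop must follow the trajectory. We place the vertices of $\Cc$ on an involute of the trajectory, so that the first inner iteration already solves the subproblem.

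\subsection{The lower bound}

\begin{theorem}\label{th:lower}
Let $L,\eta>0$, $0\leq\delta<\lambda^-<\lambda^+$, $\kappa=\lambda^+/\lambda^-$, and $\nu\in\left]c(\kappa),1\right[$. There is a constant $C$, depending only on these numbers, with the following property. For every $T\geq2$ there exist a polytope $\Cc\subset\R^n$, a point $x_0\in\Cc$, and a convex, $L$-smooth, $C$-Lipschitz function $f$ with
\[
n\leq C\ln T,\qquad\|x_0-x^*\|\leq C,\qquad D\leq CT^{(1-\nu)/2},
\]
such that Template~\ref{tpl} with the metric~\eqref{ada} satisfies
\begin{align}
\epsilon_t\geq\frac1{C(t+1)^\nu}\qquad\text{for all }t\leq T.\label{lb}
\end{align}
The iterates $x_0,\ldots,x_T$ are the same for all $K\in\{1,2,\ldots,\infty\}$, all caps $\gamma_t\in[2/(t+2),1]$, and all ways of breaking ties.
\end{theorem}

\begin{remark}
If $f$ is written as an average of identical functions, the gradient estimators of AdaSFW and AdaSVRF \citep{csp20} are exact. The lower bound thus applies to both, with any batch-sizes. Moreover $D^2/T=\mathcal O(T^{-\nu})$, so the same instance shows that the order $D^2/T$ in~\eqref{diam} is attained with a constant independent of $K$.
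\end{remark}

The construction tolerates small errors in the metric. This allows us to remove the clipping when projections are exact.

\begin{theorem}\label{th:noclip}
Let $L,\eta,\delta>0$ and $\nu\in\left]0,1\right[$. There is a constant $C$, depending only on these numbers, such that for every $T\geq2$ there is an instance with the properties listed in Theorem~\ref{th:lower} on which AdaGrad, that is, $K=\infty$ and $[H_t]_{i,i}=\delta+S_{t,i}$, satisfies~\eqref{lb}.
\end{theorem}

Thus projected AdaGrad admits no bound of the form $C'n^at^{-b}$ with $b>0$, where $C'$ depends only on $\eta$, $\delta$, and upper bounds on $L$, $R$, and the gradients.

\subsection{The upper bound}

Here the metrics need not be diagonal, and the subproblems can be solved by any method.

\begin{theorem}\label{th:upper}
Let $\eta\leq\lambda^-/L$ and $\lambda^-I\preceq H_t\preceq\lambda^+I$. Suppose that the iterates lie in $\Cc$ and that the duality gaps of the subproblems satisfy
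\begin{align}
\max_{z\in\Cc}\langle\nabla Q_t(x_{t+1}),x_{t+1}-z\rangle\leq\phi\qquad\text{for all }t\geq0.\label{gap}
\end{align}
Let $\chi\coloneqq1$ if the metrics are nondecreasing and $\chi\coloneqq1-\eta L/(2\lambda^-)$ otherwise. Then for all $t\geq1$,
\[
\epsilon_t\leq\frac{\lambda^+R^2}{\eta\,(1+c\,t^c)}+3t\phi,\qquad\text{where }c\coloneqq\frac{2\sqrt\kappa}{2\sqrt\kappa+(\sqrt\kappa-1)^2/\chi}.
\]
In particular, $c=c(\kappa)$ for nondecreasing metrics.
\end{theorem}

\begin{remark}
For arbitrary metrics, $c\to c(\kappa)$ as $\eta\to0$. Since Theorem~\ref{th:lower} holds for every $\eta$, the supremum over constant learning rates of the exponent at $K=\infty$ is $c(\kappa)$ for this class as well.
\end{remark}

We can now say how far~\eqref{diam} can be improved. Consider Template~\ref{tpl} with $\eta=\lambda^-/L$ and $\gamma_t=1$. Let $\mathcal E_K(R,D,T)$ be the supremum of $\epsilon_T$ over all nondecreasing admissible metrics and all instances, in any dimension, with initial distance at most $R$ and diameter at most $D$.

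\begin{corollary}\label{cor}
Let $c=c(\kappa)<\nu<1$, $0<R\leq D$, and $T\geq2$. There is a constant $C$ depending only on $\kappa$ and $\nu$ such that
\begin{align*}
\mathcal E_K(R,D,T)&\geq\frac LC\min\Big\{\frac{R^2}{T^\nu},\frac{D^2}T\Big\}&&\text{for every }K,\\
\mathcal E_K(R,D,T)&\leq\frac{9\kappa L}c\min\Big\{\frac{R^2}{T^c},\frac{D^2}T\Big\}&&\text{for every }K\geq(D/R)^{8/(1-c)}.
\end{align*}
\end{corollary}

\begin{remark}\label{rem:dim}
For nondecreasing metrics, $K=\infty$, and $\eta=\lambda^-/L$, one has $\epsilon_t\leq\kappa^nLR^2/(2t)$ (Appendix~\ref{apx:upper}). The dimension $\mathcal O(\ln T)$ in Theorem~\ref{th:lower} is therefore optimal.
\end{remark}

\subsection{Practical consequences}

The exponent falls quickly: $c(2)\approx0.94$, $c(10)\approx0.57$, and $c(100)\approx0.20$. It is below $1/2$ as soon as $\kappa>7+4\sqrt3\approx13.9$. For a wide clipping interval, the guarantee in terms of $R$ is therefore very weak, and no amount of work on the subproblems repairs it. To keep the worst-case benefit of a good start point, one should narrow the interval or freeze the metric. These are worst-case statements, and they do not contradict the experiments of \citet{csp20}.

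\section{Final remarks}
\label{sec:final}

We have shown that a changing clipped metric lowers the exponent of the rate in terms of the initial distance from $1$ to $2\sqrt\kappa/(\kappa+1)$. AdaGrad's own metric is as bad in this respect as any nondecreasing sequence of full matrices, whatever the number of inner iterations.

Several points remain open. We do not prove the lower bound at $\nu=c(\kappa)$ itself. The threshold on $K$ in Corollary~\ref{cor} is independent of $T$, but we have not optimized it. For non-monotone metrics at $\eta=\lambda^-/L$, our two exponents differ by a factor less than $2$. Lastly, our polytopes lie in a proper subspace, and we do not know if AdaGrad drifts at the same rate on an $\ell_1$-ball or an $\ell_\infty$-ball.

\appendix
\section{Proofs}
\label{apx}

We prove Theorems~\ref{th:lower} and~\ref{th:noclip} together, and refer to them as the clipped and unclipped cases. In the unclipped case we choose any $\kappa>1$ with $c(\kappa)<\nu$.

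Multiplying $f$, $\delta$, and $\lambda^\pm$ by a common factor leaves the iterates unchanged, and $L$ is arbitrary. We may thus assume $\lambda^-=\eta$ in the clipped case and $\delta=\eta$ in the unclipped case. Each diagonal entry of $A_t\coloneqq H_t/\eta$ is then $\psi(S)$, where $S$ is its accumulator and $\psi\geq1$ is a continuous function with
\begin{align}
\psi(0)=1,\qquad\psi(\Omega)=\kappa\quad\text{for some }\Omega>0.\label{psi}
\end{align}
In the clipped case we take $\Omega=2\lambda^+$, and $\psi$ is constant near $0$ and near $\Omega$.

\subsection{The profile}

The following lemma describes the rise, pause, and return of one coordinate.

\begin{lemma}\label{lem:profile}
Let $\nu\in\left]c(\kappa),1\right[$. There exist $\Lambda>1$, $\beta,F,\sigma>0$, and a finitely supported $\xi\colon\Z\to[0,1]$, nondecreasing on $\{k\leq0\}$, nonincreasing on $\{k\geq1\}$, with $\xi(0)=\xi(1)=1$, such that the following holds. Put $\rho\coloneqq\Lambda^{(1-\nu)/2}$, $\theta\coloneqq\Lambda^{-\nu}$, and
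\[
\zeta(k)\coloneqq\begin{cases}\xi(k)-\xi(k+1)&k\leq0,\\\kappa(\xi(k)-\xi(k+1))&k\geq1,\end{cases}\qquad\Phi(u)\coloneqq\sum_{k\in\Z}\rho^{-2k}\zeta(k)\xi(k+u).
\]
Then $\Phi(u)=\beta+F\theta^u$ for $u\in\{0,1\}$, and $\Phi(u)\leq\beta+F\theta^u-\sigma(1+\theta^u)$ for all other $u\in\Z$.
\end{lemma}

\begin{proof}
We first allow infinite support. Let $s\coloneqq\sqrt\kappa$, let $h>0$ be small, and set
\[
p\coloneqq\frac1{1+sh},\qquad q\coloneqq\frac1{1+h},\qquad\rho^2\coloneqq\frac qp,\qquad\xi(-k)\coloneqq p^k,\quad\xi(1+k)\coloneqq q^k\quad(k\geq0).
\]
This determines $\Lambda$ and $\theta=\rho^{-2\nu/(1-\nu)}$. For $k\geq1$ we have $\rho^{-2k}\zeta(k)=s^2hp^k$ and $\rho^{2k}\zeta(-k)=-shq^k$, while $\zeta(0)=0$. Hence
\[
\Phi(u)=sh\sum_{k\geq1}\big(sp^k\xi(u+k)-q^k\xi(u-k)\big).
\]
Let $Z\coloneqq1/(pq)-1=h(s+1+sh)$ and $a_\pm\coloneqq s-1\pm sh$. Summing the geometric series gives, for $m\geq0$,
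\[
\Phi(1+m)=\frac{sh}Zq^m(a_--mZ),\qquad\Phi(-m)=\frac{sh}Zp^m(a_++msZ).
\]
Let $\theta_0\coloneqq\Phi(1)/\Phi(0)=a_-/a_+$. For small $h$ we have $0<Z<a_-$ and $\theta_0<q$. Therefore
\[
q\Big(1-\frac Z{a_-}\Big)=1-\frac{2qsh}{a_-}<1-\frac{2sh}{a_+}=\theta_0,\qquad p\Big(1+\frac{sZ}{a_+}\Big)=1+\frac{2psh}{a_+}<1+\frac{2sh}{a_-}=\frac1{\theta_0}.
\]
By Bernoulli's inequality, $\Phi(u)<\Phi(0)\theta_0^u$ for all $u\notin\{0,1\}$. As $h\to0$,
\[
\frac{\ln(1/\theta_0)}{\ln\rho^2}\to\frac{2s}{(s-1)^2}=\frac{c(\kappa)}{1-c(\kappa)}<\frac\nu{1-\nu},
\]
so we can fix $h$ such that also $\theta<\theta_0$.

Define $\beta$ and $F$ by the two required equalities. Then $F=\Phi(0)(1-\theta_0)/(1-\theta)>0$ and $\beta=\Phi(0)-F>0$. For each integer $u$, the ratio $(1-\theta^u)/(1-\theta)$ is nondecreasing in $\theta\in\left]0,1\right[$. Thus, for $u\notin\{0,1\}$,
\[
\beta+F\theta^u=\Phi(0)-(\Phi(0)-\Phi(1))\frac{1-\theta^u}{1-\theta}\geq\Phi(0)\theta_0^u>\Phi(u).
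\]
The quotient $(\beta+F\theta^u-\Phi(u))/(1+\theta^u)$ tends to $\beta$ as $u\to+\infty$ and to $F$ as $u\to-\infty$. Its infimum over $u\notin\{0,1\}$ is therefore positive; call it $2\sigma$.

Now set $\xi$ to zero outside $[-W,W]$, keeping $\rho$ and $\theta$. As $W\to\infty$, the truncated $\xi$ converges uniformly. The weights $\rho^{-2k}\zeta(k)$ converge in $\ell_1$, because $\sum_k\rho^{-2k}\xi(k)<\infty$. So $\Phi$ converges uniformly on $\Z$, and the corresponding $\beta$ and $F$ converge too. A large $W$ proves the lemma.
\end{proof}

\subsection{The trajectory}

Let $N$ be a large parameter. Constants in $\mathcal O(\cdot)$ and $\asymp$ depend only on the parameters of the theorems. The notation $o(\cdot)$ refers to $N\to\infty$ and is uniform in $T$ and in all indices. For $j\geq0$, set
\[
\ell_j\coloneqq N^3\Lambda^j,\qquad\ell_j'\coloneqq\lceil\ell_j/N\rceil,\qquad t_j\coloneqq\Big\lfloor\sum_{k=0}^{j-1}\ell_k\Big\rfloor,\qquad E_j\coloneqq\frac{\theta^j}N=\frac{N^2\rho^{2j}}{\ell_j}.
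\]
\emph{Phase $j$} consists of the times $t_j\leq t<t_{j+1}$. Let $J$ be the phase containing $T$.

We group the coordinates in blocks of two, indexed by integers $i$. In block $i$, let $e_i\coloneqq(1,1)/\sqrt2$ and $e_i'\coloneqq(1,-1)/\sqrt2$. The set $\Cc$ will lie in $V\coloneqq\operatorname{span}\{e_i\}$. For $x\in V$ we write $x[i]\coloneqq\langle x,e_i\rangle$. Let $\pi_i\coloneqq\sqrt\kappa$ for $i<0$ and $\pi_i\coloneqq1$ for $i\geq0$, and define
\begin{gather*}
z_j\coloneqq N\sum_i\pi_i\rho^i\xi(j-i)e_i,\qquad d^j\coloneqq\frac{z_{j+1}-z_j}{\ell_j},\\
g^j\coloneqq\frac N{\ell_j}\sum_i\pi_i^{-1}\rho^i\zeta(j-i)e_i,\qquad G^j\coloneqq g^j+\Omega\sqrt{2/\ell_j}\,e_j'.
\end{gather*}
We keep only the $J+\mathcal O(1)$ blocks that occur in $z_0,\ldots,z_{J+1}$. The four vectors above are supported on blocks with $|i-j|=\mathcal O(1)$, and
\begin{align}
\|z_j\|\asymp N\rho^j,\qquad\|d^j\|\asymp\|g^j\|\asymp N\rho^j/\ell_j=\sqrt{E_j/\ell_j},\qquad\|G^j\|^2=\mathcal O(1/\ell_j).\label{sizes}
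\end{align}

We have $\langle g^k,z_j\rangle=E_k\Phi(j-k)$. By Lemma~\ref{lem:profile}, the affine functions $\alpha_k(x)\coloneqq\langle g^k,x\rangle-\beta E_k$ satisfy
\begin{align}
\alpha_k(z_j)=FE_j\ \text{ if }k\in\{j-1,j\},\qquad\alpha_k(z_j)\leq FE_j-\sigma(E_j+E_k)\ \text{ otherwise.}\label{slack}
\end{align}
For $j\geq1$ let $\Delta^j\coloneqq G^j-G^{j-1}$. Evaluating $\alpha_j-\alpha_{j-1}$ at $z_{j-1}$, $z_j$, and $z_{j+1}$ gives
\begin{align}
\langle\Delta^j,d^{j-1}\rangle\geq\sigma E_j/\ell_j,\qquad\langle\Delta^j,d^j\rangle\geq\sigma E_j/\ell_j.\label{cross}
\end{align}

We now define the iterates, without reference to an objective. Let $x_0\coloneqq z_0$. For $t$ in phase $j\leq J$, let $\mu_t\coloneqq1$ if $j=0$, and otherwise
\begin{align}
\mu_t\coloneqq\clip_{[0,1]}\Big(\frac{L\langle\Delta^j,x_t-x_{t_j}\rangle}{\|\Delta^j\|^2}\Big).\label{mu}
\end{align}
Let $G_t\coloneqq(1-\mu_t)G^{j-1}+\mu_tG^j$, where the first term is absent if $j=0$. Define $g_t$ and $d_t$ in the same way. Let $A_t$ be the metric computed from the gradients $G_0,\ldots,G_t$, and let
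\begin{align}
x_{t+1}\coloneqq\argmin_{x\in V}\ \langle G_t,x\rangle+\tfrac12\|x-x_t\|_{A_t}^2.\label{step}
\end{align}
Explicitly, $(x_{t+1}-x_t)[i]=-g_t[i]/a_{t,i}$, where $a_{t,i}$ is the mean of the two entries of $A_t$ in block $i$. The definitions and $\xi(0)=\xi(1)$ give $d^j[j]=g^j[j]=0$ and, for $t$ in phase $j$,
\begin{align}
\begin{aligned}
g_t[i]&=-d_t[i]&&\text{if }i<0,\\
g_t[i]&=-\kappa d_t[i]\geq0&&\text{if }0\leq i<j,\\
g_t[i]&=-d_t[i]\leq0&&\text{if }i\geq j.
\end{aligned}\label{signs}
\end{align}
Finally, let $\bar z_t\coloneqq(1-\tau_t)z_j+\tau_tz_{j+1}$, where $\tau_t\coloneqq(t-t_j)/(t_{j+1}-t_j)$.

\begin{lemma}\label{lem:track}
If $N$ is large enough, independently of $T$, then for all $t$ in a phase $j\leq J$:
\begin{enumerate}[label=(\roman*)]
\item $(x_{t+1}-x_t)[i]=(1+o(1))d_t[i]$ for all $i$, and $x_{t+1}-x_t=d_t$ in the clipped case;
\item $\langle\Delta^j,x_{t+1}-x_t\rangle>0$ if $j\geq1$;
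\item if $t\geq t_j+\ell_j'$, then $\mu_t=1$ and, when $j<J$, $\langle\Delta^{j+1},x_{t+1}-x_t\rangle>0$;
\item $(x_t-\bar z_t)[i]=o(N\rho^i)$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whatever the values of the $\mu_t$, \eqref{sizes} gives $\sum_t\|g_t\|^2=\mathcal O(\sum_jE_j)=o(1)$. For $t$ in phase $j$, the accumulators of the blocks $i<0$ and $i>j$ are therefore $o(1)$. For $0\leq i\leq j$, let $\Sigma_{t,i}$ be the sum over $s\leq t$ of the squared weight of $G^i$ in $G_s$. By the triangle inequality, both accumulators of block $i$ equal
\[
\Omega\sqrt{\Sigma_{t,i}/\ell_i}+o(1).
\]

We prove (i)--(iii) by induction on $j$. First let $t_j\leq t\leq t_j+\ell_j'$. Then $\Sigma_{t,j}\leq\ell_j'+1=o(\ell_j)$. For $0\leq i<j$, part (iii) for the earlier phases gives
\[
\ell_i-\ell_i'-1\leq\Sigma_{t,i}\leq\ell_i+\ell_{i+1}'+2,
\]
so $\Sigma_{t,i}=(1+o(1))\ell_i$. These bounds are explicit, so no error builds up along the induction. By~\eqref{psi}, $a_{t,i}=\kappa+o(1)$ for $0\leq i<j$ and $a_{t,i}=1+o(1)$ for all other $i$. In the clipped case these values are exact. With~\eqref{signs}, this proves (i) for such $t$.

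Let $j\geq1$. Whenever (i) holds, \eqref{sizes} and~\eqref{cross} give
\begin{align}
\langle\Delta^j,x_{t+1}-x_t\rangle\geq\frac{\sigma E_j}{\ell_j}-o\big(\|g^j-g^{j-1}\|\|d_t\|\big)\geq\frac{\sigma E_j}{2\ell_j}.\label{incr}
\end{align}
At time $t_j+\ell_j'$, the quantity clipped in~\eqref{mu} is thus at least a positive constant times $E_j\ell_j/N=N\rho^{2j}$. It exceeds $1$ for large $N$.

From then on, as long as $\mu_t=1$, the sums $\Sigma_{t,i}$ with $i<j$ do not change and $g_t[j]=d_t[j]=0$. So (i) still holds, whatever the value of $a_{t,j}$. Then~\eqref{incr} holds too, and $\mu_t$ stays equal to $1$ until the phase ends. In phase $0$, we have $\mu_t=1$ by definition and (i) holds for the same reason. The last claim in (iii) follows from the first inequality in~\eqref{cross}, with $j+1$ in place of $j$, as in~\eqref{incr}.

By (i) and (iii), throughout phase $j$ and at its end, $x_t-x_{t_j}$ differs from $\bar z_t-z_j$ by $o(\ell_j\|d^j\|)=o(N\rho^j)$. Block $i$ moves only in the phases with $|i-j|=\mathcal O(1)$. This proves (iv).
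\end{proof}

\subsection{The objective}

\begin{lemma}\label{lem:f}
If $N$ is large enough, independently of $T$, there is a convex, $L$-smooth, $\mathcal O(1)$-Lipschitz function $f\geq0$ with $f(0)=0$ such that $\nabla f(x_t)=G_t$ and $f(x_t)\geq FE_{j+1}/2$ for all $t$ in a phase $j\leq J$.
\end{lemma}

\begin{proof}
Let $u_t\coloneqq x_t-G_t/L$. For $0\leq k\leq J$ define $\tilde\alpha_k(u)\coloneqq\langle G^k,u\rangle-b_k$, where $b_J\coloneqq\beta E_J$ and $b_{j-1}\coloneqq b_j-\langle\Delta^j,u_{t_j}\rangle$. Thus
\begin{align}
\tilde\alpha_j(u)-\tilde\alpha_{j-1}(u)=\langle\Delta^j,u-u_{t_j}\rangle.\label{diff}
\end{align}
Let $\varphi\coloneqq\max\{0,\tilde\alpha_0,\ldots,\tilde\alpha_J\}$, and let $f$ be its envelope from Fact~\ref{fact}(ii).

Let $t$ be in phase $j$. The product $\langle G^k,G_t\rangle$ vanishes unless $|k-j|=\mathcal O(1)$, in which case it is $\mathcal O(1/\ell_k)=o(E_k)$. With Lemma~\ref{lem:track}(iv), this gives
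\[
\langle G^k,u_t\rangle=\langle g^k,\bar z_t\rangle+o(E_k)\qquad\text{for all }k.
\]
Taking $t=t_j$ and using~\eqref{slack}, we get $b_j-b_{j-1}=\beta(E_j-E_{j-1})+o(E_j)$. Since $E_j$ decays geometrically, summing downward from $J$ gives $b_k=\beta E_k+o(E_k)>0$. Hence $\varphi(0)=f(0)=0$, and
\begin{align}
\tilde\alpha_k(u_t)=\alpha_k(\bar z_t)+o(E_k).\label{close}
\end{align}
By~\eqref{slack} and~\eqref{close}, $\tilde\alpha_j(u_t)\geq FE_{j+1}/2>0$. We compare $\tilde\alpha_j(u_t)$ with the other pieces.
\begin{itemize}
\item Suppose $|k-j|\geq2$, or $k=j+1$ and $\tau_t\leq1/2$. Applying~\eqref{slack} at $z_j$ and $z_{j+1}$ gives $(\alpha_j-\alpha_k)(\bar z_t)\geq\sigma(E_{j+1}+E_k)/2$. By~\eqref{close}, $\tilde\alpha_k(u_t)<\tilde\alpha_j(u_t)$.
\item Suppose $k=j+1$ and $\tau_t>1/2$. Then $t\geq t_j+\ell_j'$ and $\mu_{t_{j+1}}=0$, so $G_t=G^j=G_{t_{j+1}}$. By~\eqref{diff} and Lemma~\ref{lem:track}(iii),
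\[
(\tilde\alpha_{j+1}-\tilde\alpha_j)(u_t)=\langle\Delta^{j+1},x_t-x_{t_{j+1}}\rangle<0.
\]
\item Suppose $k=j-1$. By~\eqref{diff},
\[
(\tilde\alpha_j-\tilde\alpha_{j-1})(u_t)=\langle\Delta^j,x_t-x_{t_j}\rangle-\mu_t\|\Delta^j\|^2/L.
\]
By~\eqref{mu} and Lemma~\ref{lem:track}(ii), this is nonnegative, and it is zero when $\mu_t<1$.
\end{itemize}
So $\tilde\alpha_j$ is active at $u_t$, and so is $\tilde\alpha_{j-1}$ when $\mu_t<1$. Hence $G_t\in\partial\varphi(u_t)$, and Fact~\ref{fact}(ii) concludes.
\end{proof}

We now fix $N$ and absorb it into the constants. For $t$ in phase $j$ we have $t+1\asymp\Lambda^j$. Consequently, with $x^*=0$,
\begin{align}
f(x_t)-f(x^*)\geq\frac1{C(t+1)^\nu},\quad n=\mathcal O(\ln T),\quad\|x_0\|=\mathcal O(1),\quad\rho^J=\mathcal O(T^{(1-\nu)/2}).\label{summary}
\end{align}

\begin{proof}[Proof of Theorem~\ref{th:noclip}]
Let $\Cc\coloneqq\conv\{0,x_0,\ldots,x_T\}\subset V$. Its diameter is $\mathcal O(\rho^J)$ by~\eqref{sizes} and Lemma~\ref{lem:track}(iv). For $t<T$, the point $x_{t+1}$ belongs to $\Cc$ and minimizes $Q_t$ over $V$, by~\eqref{step} and Lemma~\ref{lem:f}. By induction, AdaGrad generates $x_0,\ldots,x_T$, and~\eqref{summary} concludes.
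\end{proof}

\subsection{The constraint set}

In this section we are in the clipped case, so $x_{t+1}=x_t+d_t$. For $d\in V$ let
\[
\Psi(d)\coloneqq\frac12\|d\|^2+\frac{\kappa-1}2\sum_{i\geq0}\min\{d[i],0\}^2,\qquad|d|\coloneqq\sqrt{2\Psi(d)}.
\]
The function $\Psi$ is $1$-strongly convex and $\kappa$-smooth on $V$, and~\eqref{signs} says that $g_t=-\nabla\Psi(d_t)$. The vectors $d^j$ are linearly independent, because their last nonzero blocks are distinct. In particular $d_t\neq0$, and we put $\hat d_t\coloneqq d_t/|d_t|$.

Let $P\coloneqq\|x_0\|+\sum_{t<T}|d_t|=\mathcal O(\rho^J)$. For a large constant $C_1$, define
\[
M_t\coloneqq C_1\rho^J-\sum_{s<t}|d_s|,\qquad v_t\coloneqq x_t+M_t\hat d_t,\qquad\Cc\coloneqq\conv\{0,x_0,v_0,\ldots,v_{T-1}\}.
\]

\begin{lemma}\label{lem:lmo}
If $C_1$ is large enough, independently of $T$, then for all $t<T$ the point $v_t$ is the unique minimizer of $\langle G_t,\cdot\rangle$ over $\Cc$, and $0<|d_t|/M_t\leq2/(t+2)$.
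\end{lemma}

\begin{proof}
The second claim holds because $M_t\geq C_1\rho^J-P$ and $(t+2)|d_t|=\mathcal O(\rho^J)$.

For $t$ in phase $j$, let $\vartheta_t\coloneqq j+\mu_t$. This sequence is nondecreasing by Lemma~\ref{lem:track}, and it parametrizes the position of $d_t$ on the polygonal path through $d^0,d^1,\ldots$. We claim that
\begin{align}
\|\hat d_r-\hat d_t\|\asymp\min\{1,|\vartheta_r-\vartheta_t|\}.\label{bilip}
\end{align}
If $|\vartheta_r-\vartheta_t|$ exceeds a suitable constant, the supports are disjoint and the claim is clear. Otherwise $d_r$ and $d_t$ lie on a subpath through a bounded number of consecutive $d^j$. These are linearly independent, so the parametrization of the subpath is bi-Lipschitz, and so is the map $d\mapsto d/|d|$ on their convex hull. Up to scaling and shifting the blocks, there are only finitely many such subpaths: once the blocks $i<0$ are no longer involved, $d^{j+1}$ is $\rho/\Lambda$ times the shift of $d^j$. The constants are therefore uniform, which proves~\eqref{bilip}.

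Fix $t$. On $V$, the form $\langle G_t,\cdot\rangle$ is a positive multiple of $\langle\hat g,\cdot\rangle$, where $\hat g\coloneqq-\nabla\Psi(\hat d_t)$. Let $B_r\coloneqq\langle\hat g,\hat d_r-\hat d_t\rangle$. Since $\Psi(\hat d_r)=\Psi(\hat d_t)$, this is a Bregman divergence of $\Psi$, so $B_r\asymp\|\hat d_r-\hat d_t\|^2$. By~\eqref{bilip}, there is a constant $C_2$ with $B_r\leq C_2B_s$ whenever $s\leq r\leq t$.

We have $v_r=x_{r+1}+M_{r+1}\hat d_r$, and hence $v_{r+1}-v_r=M_{r+1}(\hat d_{r+1}-\hat d_r)$. Summation by parts gives
\begin{align*}
\langle\hat g,v_s-v_t\rangle&=M_sB_s+\sum_{t<r<s}|d_r|B_r\geq M_sB_s&&\text{if }s>t,\\
\langle\hat g,v_s-v_t\rangle&=M_{s+1}B_s-\sum_{s<r<t}|d_r|B_r\geq(M_{s+1}-C_2P)B_s&&\text{if }s<t.
\end{align*}
For large $C_1$, both are positive unless $B_s=0$. In that case $\vartheta$ is constant between $s$ and $t$, so $v_s=v_t$. Lastly, let $y\in\{0,x_0\}$. Since $\langle\hat g,\hat d_t\rangle=-1$, $\|\hat g\|\leq\kappa$, and $\|y-x_t\|\leq P$, we get $\langle\hat g,y-v_t\rangle\geq M_t-\kappa P>0$ for large $C_1$.
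\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose that Template~\ref{tpl} has generated $x_0,\ldots,x_t$, with $t<T$. By Lemma~\ref{lem:f}, its gradient is $G_t$ and its metric is $\eta A_t$. By Lemma~\ref{lem:lmo}, the first linear minimization returns $v_t$, and the line search segment contains
\[
x_t+\frac{|d_t|}{M_t}(v_t-x_t)=x_{t+1}.
\]
By~\eqref{step}, this point is the unique minimizer of $Q_t$ over $V\supset\Cc$. So $y_1=x_{t+1}$, and further inner iterations do not move. The method thus generates $x_0,\ldots,x_T$ for every $K$, including $K=\infty$. The diameter of $\Cc$ is $\mathcal O(\rho^J)$, and~\eqref{summary} concludes.
\end{proof}

\subsection{The upper bound}
\label{apx:upper}

The notation in this section is independent of the construction above.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Divide $f$, $Q_t$, and $\phi$ by $\lambda^-/\eta$, and let $A_t\coloneqq H_t/\lambda^-$. Then $I\preceq A_t\preceq\kappa I$, and $f$ is $\tau$-smooth with $\tau\coloneqq\eta L/\lambda^-\leq1$. Write
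\[
g_t\coloneqq\nabla f(x_t),\qquad d_t\coloneqq x_{t+1}-x_t,\qquad a_t\coloneqq\|d_t\|_{A_t},\qquad r_t\coloneqq\|x_t-x^*\|.
\]
Condition~\eqref{gap} reads $\langle g_t+A_td_t,x_{t+1}-z\rangle\leq\phi$ for $z\in\Cc$. Taking $z=x_t$ gives $-\langle g_t,d_t\rangle\geq a_t^2-\phi$.

\emph{Step 1: decrease of the objective.} Let $\Pi_t\coloneqq a_t^2/2$ if the metrics are nondecreasing, and $\Pi_t\coloneqq0$ otherwise. We show that
\begin{align}
\epsilon_{t+1}+\Pi_{t+1}\leq\epsilon_t+\Pi_t-\chi a_t^2+3\phi.\label{descent}
\end{align}
In the second case this follows from $\epsilon_{t+1}\leq\epsilon_t+\langle g_t,d_t\rangle+\tau a_t^2/2$. In the first case, let $s\coloneqq g_{t+1}-g_t-A_td_t$. By Fact~\ref{fact}(i) and $A_t^{-1}\preceq I$,
\[
\epsilon_t-\epsilon_{t+1}\geq-\langle g_{t+1},d_t\rangle+\tfrac12\|g_{t+1}-g_t\|_{A_t^{-1}}^2\geq\tfrac12a_t^2+\tfrac12\|s\|_{A_t^{-1}}^2-\phi.
\]
Next we use~\eqref{gap} at time $t+1$ with $z=x_{t+1}$, and at time $t$ with $z=x_{t+2}$:
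\[
a_{t+1}^2\leq-\langle g_{t+1},d_{t+1}\rangle+\phi\leq-\langle s,d_{t+1}\rangle+2\phi\leq\tfrac12\|s\|_{A_{t+1}^{-1}}^2+\tfrac12a_{t+1}^2+2\phi.
\]
Since $A_{t+1}^{-1}\preceq A_t^{-1}$, we obtain $\epsilon_t-\epsilon_{t+1}\geq(a_t^2+a_{t+1}^2)/2-3\phi$, which is~\eqref{descent}.

\emph{Step 2: growth of the distance.} By convexity, smoothness, and~\eqref{gap} with $z=x^*$,
\begin{align}
\epsilon_{t+1}\leq-\langle A_td_t,x_{t+1}-x^*\rangle+\tfrac12\|d_t\|^2+\phi.\label{star}
\end{align}
One consequence is the usual inequality
\begin{align}
2\epsilon_{t+1}+\|x_{t+1}-x^*\|_{A_t}^2\leq\|x_t-x^*\|_{A_t}^2+2\phi.\label{fejer}
\end{align}
For the Euclidean distance, let $\omega\coloneqq\kappa^{-1/2}$. We have $|1-\omega\lambda|\leq(1-\omega)\sqrt\lambda$ for $\lambda\in[1,\kappa]$, so $\|(I-\omega A_t)d_t\|\leq(1-\omega)a_t$. Adding $2\omega$ times~\eqref{star} to the identity $r_{t+1}^2-r_t^2=2\langle d_t,x_{t+1}-x^*\rangle-\|d_t\|^2$ gives
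\[
r_{t+1}^2-r_t^2+2\omega\epsilon_{t+1}\leq2(1-\omega)a_tr_{t+1}+2\omega\phi.
\]
Let $B\coloneqq2\omega+(1-\omega)^2/\chi\geq1$. Then $2\omega=cB$ and $(1-\omega)^2=(1-c)\chi B$. By Young's inequality, for $t\geq1$,
\begin{align}
\Big(1-\frac{1-c}t\Big)r_{t+1}^2-r_t^2+cB\epsilon_{t+1}\leq\chi Bta_t^2+cB\phi.\label{growth}
\end{align}

\emph{Step 3: the potential.} Let $w_1\coloneqq1$ and $w_{t+1}\coloneqq(1-(1-c)/t)w_t$. Let $U_0\coloneqq0$ and $U_t\coloneqq2+(t-1)w_t$ for $t\geq1$. For $t\geq1$ we have $U_{t+1}=U_t+cw_t$. Since $0<w_t\leq1$, we also have $tw_t\leq(U_t+U_{t-1})/2$. Define
\[
\mathcal V_t\coloneqq w_tr_t^2/B+U_t\epsilon_t+U_{t-1}\Pi_t.
\]
Add $w_t/B$ times~\eqref{growth} to $U_t$ times~\eqref{descent}. Using $\Pi_t\leq\chi a_t^2/2$, we get
\[
\mathcal V_{t+1}-\mathcal V_t\leq\chi a_t^2\Big(tw_t-\frac{U_t+U_{t-1}}2\Big)+(3U_t+cw_t)\phi\leq3U_{t+1}\phi.
\]
By~\eqref{fejer}, $\mathcal V_1\leq r_1^2+2\epsilon_1\leq\kappa R^2+2\phi$. Summing, we obtain $\epsilon_t\leq\kappa R^2/U_t+3t\phi$. Finally, for $t\geq2$,
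\[
(t-1)w_t=c\prod_{k=1}^{t-2}\Big(1+\frac ck\Big)\geq c\prod_{k=1}^{t-2}\Big(1+\frac1k\Big)^c=c(t-1)^c\geq ct^c-1.
\]
So $U_t\geq1+ct^c$, which also holds for $t=1$. Undoing the normalization proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the lower bound, apply Theorem~\ref{th:lower} with $L=\eta=\lambda^-=1$, $\lambda^+=\kappa$, and $\delta=1/2$. Let $s\coloneqq\min\{R,DT^{-(1-\nu)/2}\}/C$. Replace $\Cc$, $x_0$, $f$, and $H_t$ by $s\Cc$, $sx_0$, $Ls^2f(\cdot/s)$, and $\lambda^-H_t$. The new instance is admissible, its iterates are $sx_t$, and its error at time $T$ is at least $Ls^2/(C(T+1)^\nu)$.

For the upper bound, let $T_*\coloneqq(D/R)^{2/(1-c)}$, so that $K\geq T_*^4$. If $T\geq T_*$, the minimum is $D^2/T$ and~\eqref{diam} suffices. Let $T\leq T_*$. If $K=\infty$, then~\eqref{gap} holds with $\phi=0$. Otherwise, since $Q_t$ is $\kappa L$-smooth, Fact~\ref{fact}(iii) gives, for $z\in\Cc$ and $\gamma\in\left]0,1\right]$,
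\[
-\frac{2\kappa LD^2}K\leq Q_t\big(x_{t+1}+\gamma(z-x_{t+1})\big)-Q_t(x_{t+1})\leq-\gamma\langle\nabla Q_t(x_{t+1}),x_{t+1}-z\rangle+\frac{\gamma^2\kappa LD^2}2.
\]
With $\gamma=1/\sqrt K$, we see that~\eqref{gap} holds with $\phi=5\kappa LD^2/(2\sqrt K)$. Moreover,
\[
TD^2/\sqrt K\leq D^2/T_*=R^2T_*^{-c}\leq R^2T^{-c}.
\]
Theorem~\ref{th:upper} then gives $\epsilon_T\leq(1/c+15/2)\kappa LR^2T^{-c}\leq(9\kappa/c)LR^2T^{-c}$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:dim}]
We use the normalization of the proof of Theorem~\ref{th:upper}, with $\phi=0$. As the metrics are nondecreasing, $A_{t+1}/\det A_{t+1}\preceq A_t/\det A_t$. Also $A_0/\det A_0\preceq I$ and $\det A_t\leq\kappa^n$. Divide~\eqref{fejer} by $\det A_t$ and sum. Since $\epsilon_t$ is nonincreasing, this gives $2t\epsilon_t\leq\kappa^nR^2$.
\end{proof}

\end{document}
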